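\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\bom}{{\bm{\omega}}}
\newcommand{\bTh}{{\bm{\Theta}}}
\newcommand{\bPi}{{\bm{\Pi}}}
\newcommand{\popR}{R_{\ell_1}}
\newcommand{\catR}{\widehat{R}_{\psi_\alpha,\ell_1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

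\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Truncated LAD regression]{A short proof of the excess risk bound for truncated regression on heavy-tailed time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of Wang, Li, Xiao, Xu and Zhang for Catoni type least absolute deviation (LAD) regression on exponentially $\beta$-mixing time series with a finite $\alpha$-th moment, $\alpha\in(1,2]$. The proof applies Markov's inequality to one nonnegative integral along arithmetic progressions of the time index. It uses no big and small blocks, no coupling and no covering numbers. The estimator, its tuning parameters and the rate are unchanged, and the sample size $n$ only has to satisfy $n^2\ge B/\varepsilon$, where $B$ is the constant in the mixing assumption and $1-2\varepsilon$ is the confidence level.
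\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Given a random pair $(\bfX,\bfY)\in\bbR^{d_1}\times\bbR^{d_2}$ with unknown law $\bPi$, least absolute deviation (LAD) regression looks for a matrix $\bth$ in a set $\bTh\subseteq\bbR^{d_2\times d_1}$ with small risk
\begin{equation}\label{e:risk}
\popR(\bth)=\bbE_{(\bfX,\bfY)\sim\bPi}|\bfY-\bth\bfX|.
\end{equation}
When the observations $(\bfX_i,\bfY_i)$, $1\le i\le n$, have heavy tails, their average loss concentrates poorly around \eqref{e:risk}. Following Catoni \cite{Catoni}, one may use instead
\begin{equation}\label{e:trunc}
\catR(\bth)=\frac1{n\lambda}\sum_{i=1}^n\psi_\alpha\big(\lambda|\bfY_i-\bth\bfX_i|\big),
\end{equation}
where $\lambda>0$, $\alpha\in(1,2]$, and $\psi_\alpha:\bbR\to\bbR$ is a function with
\begin{equation}\label{e:psi}
-\log\Big(1-r+\frac{|r|^\alpha}{\alpha}\Big)\le\psi_\alpha(r)\le\log\Big(1+r+\frac{|r|^\alpha}{\alpha}\Big).
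\end{equation}

For i.i.d.\ data and a scalar response, Zhang and Zhou \cite{ZZ} bounded the excess risk of the minimizer of \eqref{e:trunc} when $\alpha=2$. Chen et al.\ \cite{CJLX} treated $\alpha<2$, and Xu et al.\ \cite{XYYZ} allowed general losses and penalties. Wang, Li, Xiao, Xu and Zhang \cite[Theorem 2.7]{WLXXZ} passed to exponentially $\beta$-mixing data and matrices of rank at most $\kappa$, with an excess risk of order
\[
\big((d_1+d_2)\kappa\log^2n/n\big)^{(\alpha-1)/\alpha}.
\]
A rate of the same shape for a different problem, the minimization of conditional value-at-risk, appears in \cite{MMAR}.

To our knowledge, the argument in \cite{WLXXZ} is the only earlier proof of their theorem. Like \cite{ZZ}, it establishes one deviation inequality at the optimal parameter and another over a net of $\bTh$. For each of them, the sample is cut into big blocks, small blocks and a remainder, the blocks are replaced by independent copies through Berbee's coupling, and exponential moments within a block are bounded by the inequalities of H\"older and Jensen. A covering number estimate for low-rank matrices completes the argument. The present paper shows that these steps can be avoided. \textbf{Our contributions} are the following.

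(i). We derive the theorem from a single uniform inequality, Lemma \ref{lem:main}, whose proof is an application of Markov's inequality. It relies on two elementary facts, each proved here in a few lines. No result from the literature is assumed.

(ii). The proof gives more than the original statement. The sample size condition in \cite{WLXXZ} fails for all large $n$; see Remark \ref{rem:size}. We obtain the same bound whenever $n^2\ge B/\varepsilon$, whatever the dimensions are. We also do not need $\psi_\alpha$ to be monotone, a property used in \cite[Appendix E]{WLXXZ}.

The devices that we combine are known. Averaging over a prior before applying Markov's inequality is the first step of the PAC-Bayesian method. It was used with truncated losses by Audibert and Catoni \cite{AC} and Holland \cite{Holland}, and with $\beta$-mixing data by Ralaivola et al.\ \cite{RSS}. Uniform priors on the factors of a low-rank matrix appear in Mai and Alquier \cite{MA}, and we bound the prior mass by shrinking a convex body, as Blum and Kalai \cite{BK} did for universal portfolios. Splitting a dependent sum into interlaced subsums goes back to Hoeffding \cite{Hoeffding}; for $\beta$-mixing samples, see Barrera and Gobet \cite{BG}. The comparison of such a subsample with an independent one is classical; see Eberlein \cite{Eberlein} and Yu \cite{Yu}.

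Section \ref{sec:main} contains the assumptions and the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:VAR} specializes it to vector autoregression. The two elementary facts are verified in Appendix \ref{app}.

\section{Preliminaries and Main Result}\label{sec:main}

\subsection{Notations and Assumptions}

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\opnorm{\cdot}$ is the operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|\cdot\|_{1,1}$ is the sum of the absolute values of the entries. For probability measures, $\tv{P-Q}=\sup_E|P(E)-Q(E)|$.

Put $\bfZ_i=(\bfX_i,\bfY_i)$. The mixing coefficient $\beta(m)$ is the supremum, over $k\ge1$, of the total variation distance between the joint law of $(\bfZ_i)_{i\le k}$ and $(\bfZ_i)_{i\ge k+m}$ and the product of their laws. The following assumptions are those of \cite{WLXXZ}.

\begin{assumption}\label{A:mixing}
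The sequence $(\bfZ_i)_{i\ge1}$ is stationary with marginal law $\bPi$, and there are $B,\beta>0$ such that $\beta(m)\le B\rme^{-\beta m}$ for all $m\ge1$.
\end{assumption}

\begin{assumption}\label{A:moments}
There are $\alpha\in(1,2]$ and $K\ge1$ such that $\bbE|\bfX_1|^\alpha\le K$ and $\bbE|\bfY_1-\bth\bfX_1|^\alpha\le K$ for all $\bth\in\bTh$.
\end{assumption}

\begin{assumption}\label{A:matrix}
There are $\kappa,R>0$ such that $\rank(\bth)\le\kappa$ and $\opnorm{\bth}\le R$ for all $\bth\in\bTh$.
\end{assumption}

Total boundedness of $\bTh$, also assumed in \cite{WLXXZ}, follows from Assumption \ref{A:matrix}. If $\kappa<1$, then $\bTh=\{\mathbf 0\}$ and there is nothing to estimate. We therefore suppose that $\kappa\ge1$, and set
\[
D=(d_1+d_2)\kappa\ge2 .
\]

\subsection{The Truncated Estimation and Main Result}

For $\lambda,\gamma>0$, the target and its estimator are
\begin{equation}\label{e:min}
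\begin{aligned}
\bth^*&\in\argmin_{\bth\in\bTh}\big[\popR(\bth)+\gamma\|\bth\|_{1,1}\big],\\
\hat\bth&\in\argmin_{\bth\in\bTh}\big[\catR(\bth)+\gamma\|\bth\|_{1,1}\big].
\end{aligned}
\end{equation}
Given $n\ge2$ and $\varepsilon\in(0,1/2)$, we keep the tuning parameters of \cite{WLXXZ}:
\begin{equation}\label{e:tuning}
\delta=\frac{12\log n}{n\beta},\qquad
\lambda=\Big(2\delta\Big(\log\frac{16}{\varepsilon^2}+D\log\frac{6R}{\delta}\Big)\Big)^{1/\alpha},\qquad
\gamma=\frac{\log n}{n}.
\end{equation}
It is understood that this formula defines a positive $\lambda$, as it does once $\delta\le6R$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A:mixing}--\ref{A:matrix} hold, let $\psi_\alpha$ satisfy \eqref{e:psi}, and define $\bth^*$ and $\hat\bth$ by \eqref{e:min} and \eqref{e:tuning}. Suppose that either
\begin{equation}\label{e:new}
n^2\ge B/\varepsilon,
\end{equation}
or
\begin{equation}\label{e:old}
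\delta<1,\qquad\frac{D\log n}{n}<1,\qquad
\frac{\beta}{n(2\log n-\beta)}\le\frac{\varepsilon}{2B}\Big(\frac{\delta}{6R}\Big)^{D}.
\end{equation}
Then, on an event of probability at least $1-2\varepsilon$,
\begin{equation}\label{e:bound}
\popR(\hat\bth)-\popR(\bth^*)\le C\Big(\frac{\log n}{\beta n}\big(|\log\varepsilon|+(d_1+d_2)\kappa\log n\big)\Big)^{(\alpha-1)/\alpha}.
\end{equation}
The constant has the form $C=c(\beta,R)K$. In particular, it does not depend on $n,\varepsilon,d_1,d_2,\kappa$ or $\alpha$.
\end{theorem}

\begin{remark}\label{rem:size}
The statement under \eqref{e:old} is \cite[Theorem 2.7]{WLXXZ}, whose proof also yields a constant that is linear in the moments. Since $D\ge2$, the right side of the last inequality in \eqref{e:old} is $\mathcal O(\log^2n/n^2)$, whereas the left side is of order $1/(n\log n)$. Thus \eqref{e:old} holds for only finitely many $n$, and it is the statement under \eqref{e:new} that gives a rate of convergence. The factor $(\delta/6R)^D$ enters in \cite{WLXXZ} because the coupling error is counted once for every point of the net.
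\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The Strategy of the Proof}

There are three ingredients.

(i) \underline{Comparing $\bth$ with $\bth^*$}. The inequality $\sqrt{uv}\le(u+v)/2$ lets us use both halves of \eqref{e:psi} at once: for $a,b\in[0,t]$,
\begin{equation}\label{e:amgm}
\exp\Big\{\frac{\psi_\alpha(a)-\psi_\alpha(b)}2\Big\}
\le\frac{\rme^{\psi_\alpha(a)}+\rme^{-\psi_\alpha(b)}}{2}
\le1+\frac{a-b}2+t^\alpha .
\end{equation}
We shall take for $a$ and $b$ the scaled losses of $\bth^*$ and $\bth$. The right side is affine in them, so its mean displays the excess risk.

(ii) \underline{Uniformity in $\bth$}. We multiply such bounds over the observations and average the product over the parameter. One application of Markov's inequality to the average controls all $\bth$ simultaneously.

(iii) \underline{Dependence}. The product is taken over one residue class of time indices modulo $m$. For $m$ of order $\log n$, these observations are close to independent in total variation.

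\subsection{Auxiliary Lemmas}

For $\bfz=(\bfx,\bfy)$, put
\[
\ell_\bth(\bfz)=|\bfy-\bth\bfx|,\qquad F(\bfz)=|\bfy|+R|\bfx|,\qquad M=(1+2R)^2K .
\]
By the triangle inequality, matrices $\bth,\bom$ of operator norm at most $R$ satisfy
\begin{equation}\label{e:lip}
0\le\ell_\bth\le F,\qquad|\ell_\bth-\ell_\bom|\le\opnorm{\bth-\bom}\,F/R .
\end{equation}
Also $F(\bfz)\le\ell_{\bth^*}(\bfz)+2R|\bfx|$, so Assumption \ref{A:moments} and Minkowski's inequality give
\begin{equation}\label{e:M}
\bbE F(\bfZ_1)^\alpha\le M,\qquad\bbE F(\bfZ_1)\le M^{1/\alpha}\le M .
\end{equation}
The next two facts are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:tv}
For $j,m,k\ge1$, the law $P_k$ of $(\bfZ_j,\bfZ_{j+m},\dots,\bfZ_{j+(k-1)m})$ satisfies $\tv{P_k-\bPi^{\otimes k}}\le(k-1)\beta(m)$.
\end{lemma}

\begin{lemma}\label{lem:prior}
There is a probability measure $\pi$ on $\{\bom\in\bbR^{d_2\times d_1}:\opnorm{\bom}\le R\}$ such that, for all $\bth\in\bTh$ and $n\ge1$,
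\[
\pi\big\{\bom:\opnorm{\bom-\bth}\le4R/n\big\}\ge n^{-D}.
\]
\end{lemma}

\subsection{The Averaging Technique}

\begin{lemma}\label{lem:main}
Let $\lambda,\varepsilon>0$ and $m\in\{1,\dots,n\}$. On an event of probability at least $1-\varepsilon-n\beta(m)$, every $\bth\in\bTh$ satisfies
\begin{equation}\label{e:uniform}
\begin{aligned}
\popR(\bth)-\popR(\bth^*)&\le\catR(\bth)-\catR(\bth^*)\\
&\quad+\frac{8M}{n}+2M\lambda^{\alpha-1}+\frac{2m}{n\lambda}\log\frac{m\,n^D}{\varepsilon}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $I_1,\dots,I_m$ be the residue classes of $\{1,\dots,n\}$ modulo $m$. For $\opnorm{\bom}\le R$ and $1\le j\le m$, define
\[
W_\bom=1+\frac\lambda2\Big(\ell_{\bth^*}-\ell_\bom+\frac{4F}{n}\Big)+(\lambda F)^\alpha,
\qquad
T_j=\int\prod_{i\in I_j}\frac{W_\bom(\bfZ_i)}{\bbE W_\bom(\bfZ_1)}\,\pi(\mathrm d\bom).
\]
Here $W_\bom\ge1/2$, because $\lambda\ell_\bom\le\lambda F\le1+(\lambda F)^\alpha$. If the $\bfZ_i$, $i\in I_j$, were independent, then $T_j$ would have mean $1$ by Tonelli's theorem, and would exceed $m/\varepsilon$ with probability at most $\varepsilon/m$. By Lemma \ref{lem:tv}, therefore,
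\[
\bbP(T_j>m/\varepsilon)\le\varepsilon/m+|I_j|\,\beta(m).
\]
Hence the event $\{\max_jT_j\le m/\varepsilon\}$ has probability at least $1-\varepsilon-n\beta(m)$. We work on this event, and the rest of the proof is deterministic.

Let $\bth\in\bTh$, and let $\bom$ satisfy $\opnorm{\bom}\le R$ and $\opnorm{\bom-\bth}\le4R/n$. Then $|\ell_\bom-\ell_\bth|\le4F/n$ by \eqref{e:lip}. Thus \eqref{e:amgm}, with $t=\lambda F$, gives
\[
\log W_\bom(\bfZ_i)\ge\tfrac12\big[\psi_\alpha(\lambda\ell_{\bth^*}(\bfZ_i))-\psi_\alpha(\lambda\ell_\bth(\bfZ_i))\big]=:g_i,
\]
while $\log u\le u-1$ and \eqref{e:M} give
\[
\log\bbE W_\bom(\bfZ_1)\le\frac\lambda2\Big[\popR(\bth^*)-\popR(\bth)+\frac{8M}{n}\Big]+M\lambda^\alpha=:h .
\]
Neither $g_i$ nor $h$ depends on $\bom$, and by Lemma \ref{lem:prior} these $\bom$ have $\pi$-measure at least $n^{-D}$. Restricting the integral $T_j$ to them, we get
\[
n^{-D}\exp\Big\{\sum_{i\in I_j}(g_i-h)\Big\}\le T_j\le\frac m\varepsilon .
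\]
Take logarithms and sum over $j$ to obtain $\sum_{i=1}^n(g_i-h)\le m\log(m\,n^D/\varepsilon)$. After multiplication by $2/(n\lambda)$, this is \eqref{e:uniform}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to substitute \eqref{e:tuning} into Lemma \ref{lem:main}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Write the right side of \eqref{e:bound} as $CA^q$, where
\[
A=\frac{\log n}{\beta n}\big(|\log\varepsilon|+D\log n\big),\qquad q=\frac{\alpha-1}{\alpha}\in\Big(0,\frac12\Big].
\]
Since $6R/\delta=R\beta n/(2\log n)$, there is $n_0=n_0(\beta,R)\ge3$ such that
\begin{equation}\label{e:n0}
\log n\ge\beta,\qquad\delta\le1,\qquad\sqrt n\le6R/\delta\le n\qquad\text{for all }n\ge n_0 .
\end{equation}
If $n<n_0$ or $A>1$, then $A^q\ge a_0:=\min\{1,(\log2)^2/(\beta n_0)\}$. The excess risk never exceeds $\bbE F(\bfZ_1)\le M$, so \eqref{e:bound} holds surely with $C=M/a_0$.

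Now let $n\ge n_0$ and $A\le1$. In this range \eqref{e:old} implies \eqref{e:new}, since by \eqref{e:n0} it gives $\varepsilon\ge B\beta/(n\log n)=12B/(\delta n^2)$. Choose $m=\lceil3\beta^{-1}\log n\rceil$. Then
\[
m\le4\beta^{-1}\log n=n\delta/3\le n,\qquad n\beta(m)\le B/n^2\le\varepsilon,
\]
so \eqref{e:uniform} holds for all $\bth\in\bTh$ with probability at least $1-2\varepsilon$. We apply it to $\hat\bth$. By \eqref{e:min} and the Cauchy--Schwarz inequality,
\[
\catR(\hat\bth)-\catR(\bth^*)\le\gamma\|\bth^*\|_{1,1}\le\gamma\sqrt{d_1d_2}\,\|\bth^*\|_{\mathrm F}\le\gamma\sqrt{d_1d_2\kappa}\,R\le\gamma DR .
\]
Moreover, \eqref{e:n0}, the bounds on $m$, and $2|\log\varepsilon|\le\log(16/\varepsilon^2)\le6|\log\varepsilon|$ give
\[
\frac1n\le\gamma D\le A\le A^q,\qquad A\le\lambda^\alpha\le144A,\qquad\frac mn\log\frac{m\,n^D}{\varepsilon}\le8A .
\]
In particular $\lambda^{\alpha-1}\le12A^q$ and $A/\lambda\le A^q$. Therefore
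\[
\popR(\hat\bth)-\popR(\bth^*)\le(R+8M+24M+16)A^q .
\]
As $M=(1+2R)^2K$ and $K\ge1$, the constants in both cases are at most $c(\beta,R)K$.
\end{proof}

\section{Application to Vector Autoregression}\label{sec:VAR}

Let $(\bfS_t)$ be a stationary VAR$(p)$ process in $\bbR^d$ with a finite $\alpha$-th moment. Suppose that its mixing coefficients are at most $B\rme^{-\beta m}$, with $B\ge1$; see \cite{PT} for sufficient conditions. Take
\[
\bfY_i=\bfS_{i+p},\qquad\bfX_i=(\bfS_{i+p-1},\dots,\bfS_i),\qquad\bTh=\{\bth\in\bbR^{d\times pd}:\opnorm{\bth}\le R\}.
\]
Each pair $(\bfX_i,\bfY_i)$ involves $p+1$ consecutive terms, so Assumption \ref{A:mixing} holds with $B\rme^{\beta p}$ in place of $B$. Assumption \ref{A:moments} holds for some finite $K$, and Assumption \ref{A:matrix} holds with $\kappa=d$, so that $D=(p+1)d^2$. For $n^2\ge B\rme^{\beta p}/\varepsilon$, Theorem \ref{thm:main} gives
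\[
\popR(\hat\bth)-\popR(\bth^*)\le c(\beta,R)K\Big(\frac{\log n}{\beta n}\big(|\log\varepsilon|+(p+1)d^2\log n\big)\Big)^{(\alpha-1)/\alpha}
\]
with probability at least $1-2\varepsilon$; compare \cite[Theorem 4.4]{WLXXZ}.

\appendix

\section{Proofs of the Auxiliary Lemmas}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tv}}]
We have $P_1=\bPi$. The last coordinate of $P_{k+1}$ is observed at least $m$ steps after all the others, so $\tv{P_{k+1}-P_k\otimes\bPi}\le\beta(m)$ by the definition of $\beta(m)$. Hence
\begin{align*}
\tv{P_{k+1}-\bPi^{\otimes(k+1)}}&\le\beta(m)+\tv{P_k\otimes\bPi-\bPi^{\otimes k}\otimes\bPi}\\
&=\beta(m)+\tv{P_k-\bPi^{\otimes k}},
\end{align*}
and the claim follows by induction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:prior}}]
Let $k=\lfloor\kappa\rfloor$. The set
\[
\mathcal C=\big\{(\bfU,\bfV)\in\bbR^{d_2\times k}\times\bbR^{k\times d_1}:\opnorm{\bfU}\le1,\ \opnorm{\bfV}\le1\big\}
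\]
is a convex body of dimension $(d_1+d_2)k\le D$. Let $\pi$ be the law of $R\,\bfU\bfV$ for $(\bfU,\bfV)$ uniform on $\mathcal C$. By the singular value decomposition, each $\bth\in\bTh$ equals $R\,\bfU_0\bfV_0$ for some $(\bfU_0,\bfV_0)\in\mathcal C$. The shrunken copy $(1-\frac1n)(\bfU_0,\bfV_0)+\frac1n\mathcal C$ lies in $\mathcal C$ and occupies a fraction at least $n^{-D}$ of its volume. Every $(\bfU,\bfV)$ in this copy satisfies
\[
\opnorm{R\,\bfU\bfV-\bth}\le R\big(\opnorm{\bfU-\bfU_0}+\opnorm{\bfV-\bfV_0}\big)\le4R/n .\qedhere
\]
\end{proof}

\end{document}
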